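# Least cores under periodic settlement in energy community games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy community with a veto aggregator earns its reward period by period. We determine which fraction of the least core value of the accumulated game can be secured when each reward is distributed at once and no payment is ever returned. Suppose there are no admission fees and each period has $m$ time steps, convex feasible regions, concave benefits and a linear sharing incentive. Then the best fraction valid for all community sizes is exactly $(2m+4)/(m^2+3m+4)$. For one time step it is $3/4$, attained by paying each user $3/8$ of its marginal contribution. For possibly nonconvex periods of any length, without fees and with bounded exposure to departures, the best fraction for $n$ users is $\Theta(\log\log n/\log^2 n)$. For unrestricted periods, or with admission fees, it is $\Theta(1/n)$. Finally, in the concave setting without fees, suppose that a closing settlement must reach the least core exactly. The share of the reward that can always be paid in advance is then one half for one time step and zero for two.

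## 1. Introduction

An energy community is a group of users who exchange energy through an aggregator and then divide the resulting benefit. Bigi et al. (2025) describe it by a cooperative game, the *Energy Sharing Game* (ESG), in which the aggregator is a veto player. The stability of an allocation is measured by its *margin*, the smallest amount by which a proper coalition is paid above its worth. The largest possible margin is the least core value $\varepsilon^*$ (Maschler et al., 1979). For balanced games, Bigi et al. give a formula for $\varepsilon^*$ and an allocation that attains it: each user receives $\varepsilon^*$ and the aggregator receives the rest.

This allocation is computed once, for the whole time horizon. However, a community operates over many hours or days, and its members expect to be paid along the way. When the periods are operated separately, the game of the horizon is the sum of their games, but the least core is not additive. We study how far the result of Bigi et al. can be strengthened so as to hold with irrevocable payments, made without knowledge of future periods.

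In the energy literature, core allocations for each realized period are known for renewable aggregation (Khazaei and Zhao, 2017). Recent comparisons of settlement rules point out that the nucleolus is not additive over periods (Eriksen and Kazempour, 2026; González-Rueda et al., 2026). In game theory, Lehrer (2003) builds payment processes that converge to the least core of a fixed game, Bauso et al. (2012) obtain convergence to the core of a known long-run average game, and Lehrer and Scarsini (2013) define cores for sequences of games. Irrevocability is also related to coalitional monotonicity. This property is incompatible with the core in general (Young, 1985), but not for balanced veto games (Arin and Feltkamp, 2007). In an ESG without fees, margin zero is indeed secured by paying everything to the aggregator. To our knowledge, the fraction of the *optimal* margin that can be secured on every sequence of periods has not been determined before.

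Section 2 recalls the game. Section 3 defines settlement rules and develops the construction behind our two main impossibility results. Section 4 treats games without fees. It gives the exact optimal fraction for concave data and its exact order under bounded exposure. Section 5 shows that only a fraction of order $1/n$ survives for unrestricted periods or with admission fees. Section 6 determines how much of the reward must be withheld to reach the least core exactly, for concave data without fees.

## 2. Preliminaries

The players are $N=U\cup\{a\}$, where $U$ is a set of $n\ge3$ users and $a$ is the aggregator. We write $x(S)=\sum_{i\in S}x_i$. Logarithms are in base 2.

In an ESG with $m$ time steps, user $i$ chooses a plan $(z_i,y_i^+,y_i^-)$ in a compact set $D_i$. Here $z_i$ collects its internal decisions, and $y_i^+,y_i^-\in\mathbb R^m_+$ are the amounts of energy sent and received. The user has a continuous benefit $f_i$ and an admission fee $c_i\ge0$. Plans with $y_i^+=y_i^-=0$ are called *stand-alone*. They are assumed to exist, and their maximum benefit is $b_i$. Sharing earns a continuous nonnegative incentive $f_a$, with $f_a(0)=0$. If $S$ contains $a$ and at least two users, then
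$$
v(S)=\max\Big\{\sum_{i\in S\cap U}\big[f_i(z_i,y_i^+,y_i^-)-b_i-c_i\big]+f_a\Big(\sum_{i\in S\cap U}y_i^+\Big)\Big\},
$$
where the maximum is over plans with $\sum_{i\in S\cap U}(y_i^+-y_i^-)=0$. Otherwise $v(S)=0$. We call $v(N)$ the *reward*. **Except in Section 5, all fees are zero.**

The *loss* caused by the departure of $T\subseteq U$ is $L_v(T)=v(N)-v(N\setminus T)$, and $M^v(i)=L_v(\{i\})$ is the marginal contribution of $i$. Both are additive in $v$.

The set $C_\varepsilon(N,v)$ consists of the allocations with $x(N)=v(N)$ and $x(S)\ge v(S)+\varepsilon$ for all $\emptyset\ne S\subsetneq N$. For $\varepsilon\ge0$, these inequalities amount to
$$
x_i\ge\varepsilon\quad(i\in U),\qquad x(T)\le L_v(T)-\varepsilon\quad(\emptyset\ne T\subseteq U).\tag{1}
$$
The least core value $\varepsilon^*(v)$ is the largest $\varepsilon$ for which this set is nonempty, and the corresponding set is the least core. The game is *balanced* if $\varepsilon^*(v)\ge0$.

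We use three results of Bigi et al. (2025, Theorems 1, 4 and 5). An ESG without fees is monotonic. An ESG is balanced if and only if $L_v\ge0$. In the balanced case,
$$
\varepsilon^*(v)=\min_{\emptyset\ne T\subseteq U}\frac{L_v(T)}{|T|+1}.\tag{2}
$$
In particular, if $L_v(T)\ge e|T|$ for all $T$ and some $e\ge0$, then $\varepsilon^*(v)\ge e/2$.

An ESG has *concave data* if each $D_i$ is convex, each $f_i$ is concave and $f_a$ is linear. Let $\mathcal C_m$ be the class of such games with at most $m$ time steps and no fees.

**Chain games.** Take disjoint classes $U_1,\dots,U_r\subseteq U$, with $r\ge2$, and capacities $p_i\ge0$. All other users are idle, and there are $r-1$ time steps. Within their capacities, users in $U_1$ send energy at step 1 and users in $U_r$ receive it at step $r-1$. A user in an intermediate class $U_j$ stores energy: it receives up to $p_i$ at step $j-1$ and sends the same amount at step $j$. Let $f_i=0$ for all users, and let $f_a$ be the average of its arguments. The resulting game belongs to $\mathcal C_{r-1}$ and satisfies
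$$
w(S)=\min_j p(S\cap U_j)\qquad(a\in S).
$$
For $r=2$ this is the Simple ESG of Bigi et al., with idle users allowed, and we call it a *simple game*. A chain game is *even* if all its classes have the same total capacity. In that case
$$
L_w(T)=\max_j p(T\cap U_j).\tag{3}
$$

Fix a user $o$. For $W\subseteq U\setminus\{o\}$ and $e>0$, the *boost* $\beta(W,e)$ is the simple game in which the members of $W$ are consumers of capacity $e$ and $o$ is the only producer, with capacity $e|W|$. Its reward is $e|W|$. Its loss is at least $e|T\cap W|$, with equality if $o\notin T$.

## 3. The periodic settlement problem

A *history* is a finite sequence $w_1,\dots,w_t$ of ESGs on the same players. Its accumulated game $v_t=w_1+\dots+w_t$ is the ESG of the concatenated horizon. By (2), $\varepsilon^*(v_t)$ is nondecreasing in $t$.

A *settlement rule* assigns to each history cumulative payments $x^t\in\mathbb R^N$ such that
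$$
0=x^0\le x^1\le\dots\le x^t,\qquad x^t(N)=v_t(N).
$$
It may use the entire past and unlimited computation. It *guarantees* $\rho\in[0,1]$ on a family of histories if
$$
x^t\in C_{\rho\varepsilon^*(v_t)}(N,v_t)
$$
at every time along each of them. For a class $\mathcal G$ of games, let $\rho_n(\mathcal G)$ be the supremum of the guarantees on histories from $\mathcal G$ with $n$ users.

**Remark 1.** Requiring the guarantee only at a known final date does not help, because all remaining periods may have zero reward. Randomization does not improve the expected margin either. The margin is concave in $x$, so the mean of a randomized rule is a deterministic rule that performs at least as well.

**Example 1.** With three users, let the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ trade one unit in three successive simple games. Each period has least core value zero, whereas $\varepsilon^*(v_t)=0,\,1/2,\,3/4$ for $t=1,2,3$. Applied to each period, the allocation of Bigi et al. pays the users nothing. Applied to the accumulated games, it gives the aggregator $1$ after the first period and $1/2$ after the second, and so requires a refund.

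Two requirements are in conflict. A large group must be paid early, because a small future reward may raise the least core value without providing the funds to pay that group. On the other hand, payments made early to different groups may later add up within a single coalition. The next lemma quantifies this conflict.

**Lemma 1.** *Let $A_1,\dots,A_r$ be disjoint sets of users with union $A\subseteq U\setminus\{o\}$, and let $1\le k_j\le|A_j|$ be integers. Let $w_1$ be an ESG without fees such that*
$$
L_{w_1}(T)=\max_j\frac{|T\cap A_j|}{k_j}\ \text{ if }T\subseteq A,\qquad L_{w_1}(T)\ge n+1\ \text{ otherwise}.\tag{4}
$$
*For each $j$ choose an index $j^+\in\{j,\dots,r\}$ and put $\sigma_j=k_j+\dots+k_{j^+}$. Suppose that*
$$
\sum_{l<j}k_l+\sum_{l>j^+}|A_l|\le\delta|A_j|\qquad(j=1,\dots,r).\tag{5}
$$
*If a rule guarantees $\rho$ on the histories formed by $w_1$ and at most $r$ subsequent boosts, then*
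$$
\Big(\frac\rho2-\delta\Big)\sum_{j=1}^r\frac{k_j}{\sigma_j}+\rho\,\varepsilon^*(w_1)\le1.\tag{6}
$$

*Proof.* We choose inductively sets $T_j\subseteq A_j$ of size $k_j$, and for $j<r$ we take $w_{j+1}=\beta(A_j\setminus T_j,1)$.

Suppose that $w_1,\dots,w_j$ have been settled. Consider the alternative continuation $\beta(W,1/\sigma_j)$, where
$$
W=\bigcup_{l<j}T_l\ \cup\ \bigcup_{l>j^+}A_l,
$$
and let $v'$ be the resulting accumulated game. For $T\subseteq A$, put $T'=T\cap(A_j\cup\dots\cup A_{j^+})$. By (4), $L_{w_1}(T)\ge|T'|/\sigma_j$. Every member of $T\setminus T'$ has been boosted by at least $1/\sigma_j$. Hence $L_{v'}(T)\ge|T|/\sigma_j$. By (4), this also holds for $T\not\subseteq A$. Therefore $\varepsilon^*(v')\ge1/(2\sigma_j)$.

After this continuation, $A_j$ must hold at least $\rho|A_j|/(2\sigma_j)$. By (5), the continuation has reward at most $\delta|A_j|/\sigma_j$. Thus the payments already made satisfy
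$$
x^j(A_j)\ge\Big(\frac\rho2-\delta\Big)\frac{|A_j|}{\sigma_j}.
$$
Let $T_j$ consist of the $k_j$ best paid members of $A_j$. Then $x^j(T_j)\ge(\rho/2-\delta)k_j/\sigma_j$.

Finally, let $T=T_1\cup\dots\cup T_r$. Its members are idle in $w_2,\dots,w_r$, so $L_{v_r}(T)=1$. By (1),
$$
\sum_j x^j(T_j)\le x^r(T)\le1-\rho\,\varepsilon^*(v_r)\le1-\rho\,\varepsilon^*(w_1),
$$
which gives (6). ∎

**Remark 2.** If $r\ge2$ and $U=A\cup\{o_1,\dots,o_r\}$ with $o=o_1$, then an even chain game satisfies (4). Take $U_j=A_j\cup\{o_j\}$, with capacity $1/k_j$ on $A_j$ and capacity $2n+1-|A_j|/k_j$ for $o_j$.

## 4. Settlement for games without admission fees

### 4.1. Concave data

**Theorem 1.** *Let $m\ge1$ and*
$$
\rho^*_m=\Big(\frac{m+1}2+\frac1{m+2}\Big)^{-1}=\frac{2m+4}{m^2+3m+4}.
$$

*a) In each period $t$, pay $\rho_m^*M^{w_t}(i)/2$ to each user $i$ and the rest to the aggregator. For every $n$, this is a settlement rule that guarantees $\rho_m^*$ on $\mathcal C_m$.*

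*b) If $\rho>\rho_m^*$ and $n$ is large enough, no settlement rule guarantees $\rho$, even on histories of at most $m+2$ chain games from $\mathcal C_m$.*

*Consequently, $\inf_n\rho_n(\mathcal C_m)=\lim_n\rho_n(\mathcal C_m)=\rho^*_m$.*

The first three values are $3/4$, $4/7$ and $5/11$. The optimal rule has no memory and needs only $n+1$ coalition values per period. It scales down the payments $M^w(i)/2$ that the nucleolus assigns in big-boss games (Muto et al., 1988).

The proof uses a relaxed form of the big-boss inequality, which we derive from the classical decomposition into elementary vectors (Rockafellar, 1969).

**Lemma 2.** *If $v$ is a sum of games in $\mathcal C_m$, then*
$$
\sum_{i\in T}M^v(i)\le\min\{|T|,m+1\}\,L_v(T)\qquad(T\subseteq U).
$$

*Proof.* By additivity we may assume $v\in\mathcal C_m$. The factor $|T|$ follows from monotonicity.

Since $f_a$ is linear, the objective defining $v$ is the sum of the concave functions $F_i=f_i+f_a(y_i^+)-b_i$. Let $\omega^1$ be an optimal plan for $N$. In a second plan $\omega^0$, the members of $T$ follow optimal stand-alone plans and the other users follow an optimal plan for $N\setminus T$. If only one other user remains, it also follows an optimal stand-alone plan.

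Let $d_i\in\mathbb R^m$ be the value of $y_i^+-y_i^-$ at $\omega^1_i$ minus its value at $\omega_i^0$, and let $h_i=F_i(\omega^1_i)-F_i(\omega^0_i)$. Then $h(U)=L_v(T)$, and the cone
$$
\mathcal K=\Big\{\tau\in\mathbb R^U_+:\ \sum_i\tau_id_i=0\Big\}
$$
contains $\mathbf 1$.

For $\tau\in\mathcal K$ with $\tau\le\mathbf 1$, the plans $(1-\tau_i)\omega_i^1+\tau_i\omega_i^0$ are feasible for $N$. By concavity, their value is at least $v(N)-h^\top\tau$. Hence $h^\top\tau\ge0$. If moreover $\tau_j=1$ for some $j\in T$, then $j$ exchanges nothing and $F_j=0$, so $M^v(j)\le h^\top\tau$.

Write $\mathbf 1=\sum_s\tau^s$ as a finite sum of vectors on extreme rays of $\mathcal K$. Since $\mathcal K$ is cut out of the nonnegative orthant by $m$ equations, each $\tau^s$ has at most $m+1$ nonzero components. For $j\in T$, the sum of those $\tau^s$ with $\tau^s_j>0$ lies in $\mathcal K$, is at most $\mathbf 1$, and has $j$-th component 1. Therefore
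$$
\sum_{j\in T}M^v(j)\le\sum_{j\in T}\ \sum_{s:\,\tau^s_j>0}h^\top\tau^s\le(m+1)\sum_sh^\top\tau^s=(m+1)L_v(T).\qquad∎
$$

*Proof of Theorem 1.* a) Write $\rho=\rho_m^*$. By Lemma 2 with $T=U$, the users receive at most $\rho(m+1)w_t(N)/2\le w_t(N)$ in period $t$. So all payments are nonnegative.

Let $v=v_t$. By additivity and (2), $x_i^t=\rho M^v(i)/2\ge\rho\,\varepsilon^*(v)$. For nonempty $T\subseteq U$, put $k=\min\{|T|,m+1\}$. The function $k/2+1/(k+1)$ is increasing for $k\ge1$, so $1-\rho k/2\ge\rho/(k+1)$. Lemma 2 and (2) give
$$
L_v(T)-x^t(T)\ge\Big(1-\frac{\rho k}2\Big)L_v(T)\ge\frac{\rho\,L_v(T)}{k+1}\ge\rho\,\varepsilon^*(v).
$$
Thus (1) holds.

b) Take $r=m+1$, $k_j=1$ and $j^+=j$. Fix $\delta>0$. For all large $n$, we can partition $n-r$ users into nonempty sets satisfying (5): choose their sizes from $A_r$ backwards, and put all remaining users in $A_1$. Let $w_1$ be the game of Remark 2.

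A nonempty $T\subseteq A$ satisfies $L_{w_1}(T)\ge1$ and $rL_{w_1}(T)\ge|T|$. Together with (4), this gives $\varepsilon^*(w_1)\ge1/(r+1)$. Inequality (6) yields
$$
r\Big(\frac\rho2-\delta\Big)+\frac\rho{r+1}\le1,
$$
that is, $\rho\le\rho_m^*(1+r\delta)$. Since $\delta$ is arbitrary, the claim follows. ∎

### 4.2. Bounded exposure

The constant $\rho_m^*$ vanishes for long periods, and Theorem 1 does not cover integer variables. We now replace concavity by a condition that does not involve the number of time steps.

An ESG $w$ without fees has *exposure at most $\kappa$* if there is $u\in\mathbb R^U_+$ such that
$$
L_w(T)\le u(T)\quad(T\subseteq U),\qquad u(U)\le\kappa\,w(N).\tag{7}
$$
One may think of $u_i$ as the cost of replacing the exchanges of user $i$ through the grid, so that $\kappa$ compares the turnover of the community with its net benefit. Let $\mathcal E_\kappa$ be the class of these games, with no convexity assumption and any number of time steps. By (3), an even chain game with $r$ classes satisfies (7) with $u=p$ and $\kappa=r$.

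**Theorem 2.** *For every fixed $\kappa>2$,*
$$
\rho_n(\mathcal E_\kappa)=\Theta\Big(\frac{\log\log n}{\log^2n}\Big)\qquad(n\to\infty).
$$
*The upper bound already holds for games with linear data.*

*Proof.* **Upper bound.** For large $n$, put
$$
J=\Big\lfloor\frac{\log n}6\Big\rfloor,\qquad H=\Big\lfloor\frac J{\log J}\Big\rfloor,\qquad r=JH.
$$
Arrange $A_1,\dots,A_r$ in $H$ consecutive blocks of $J$ sets. Each set in block $h$ has $2^Jr^{2(H+1-h)}$ users. Within each block, the numbers $k_j$ are $2^{J-1},2^{J-2},\dots,1$, in this order.

Let $j^+$ be the last index in the block of $j$. Then $\sigma_j=2k_j-1$. The left-hand side of (5) has fewer than $r$ terms, each at most $|A_j|/r^2$, so (5) holds with $\delta=1/r$.

Since $r\le J^2$, we have $r^{2H}\le2^{4J}$ and $|A|+r\le J^2(2^{5J}+1)<n$. Build the chain game of Remark 2 on $A\cup\{o_1,\dots,o_r\}$, and let $Z\ne\emptyset$ be the set of the remaining users. Let $w_1$ be the sum of this chain game and $\beta(Z,Q)$, regarded as a single period, where $Q\ge n+1$. Then (4) holds.

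Adding the capacities of the two games gives a vector $u$ that bounds $L_{w_1}$ as in (7), with
$$
\frac{u(U)}{w_1(N)}=\frac{r(2n+1)+2Q|Z|}{2n+1+Q|Z|}.
$$
For large $Q$ this is at most $\kappa$, so $w_1\in\mathcal E_\kappa$. All boosts belong to $\mathcal E_\kappa$ as well. By (6), either $\rho\le2/r$ or $(\rho/2-1/r)\,r/2\le1$. In both cases
$$
\rho\le6/r=O(\log\log n/\log^2n).
$$

**Lower bound.** The rule prepares for every possible future size of the least core value. For each size, it credits the users more as the accumulated game comes closer to reaching that size. Geometric scales and thresholds, which we use for this purpose, are standard in online algorithms.

Assume $n\ge16$. Put $R=\sqrt{\log n}$ and $\ell=\lceil\log(4n)\rceil$, and let $K$ be the least integer with $R^K>n$. A *level* is a number $e=2^j$ with $j\in\mathbb Z$. For every $s>0$,
$$
(s/(4n),\,s]\ \text{ contains at most }\ell\text{ levels},\qquad\sum_{e\le s/(4n)}ne\le s/2.\tag{8}
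$$

*Step 1: the distance from a level.* Write $L_t=L_{v_t}$, with $L_0=0$, and define
$$
P_t=\{x\in\mathbb R_+^U:\ x(T)\le L_t(T)\text{ for all }T\subseteq U\},
$$
$$
\Delta_t(e)=2ne-\max\{x(U):\ x\in P_t,\ x\le2e\mathbf 1\}.
$$
Then $\Delta_0(e)=2ne$, and (2) gives $\Delta_t(e)=0$ whenever $2e\le\varepsilon^*(v_t)$. We claim that
$$
0\le\Delta_{t-1}(e)-\Delta_t(e)\le\kappa\,w_t(N).\tag{9}
$$
The first inequality follows from $P_{t-1}\subseteq P_t$. For the second, take $x\in P_t$, take $u$ as in (7) for $w_t$, and put $x'=(x-u)_+$. For $T\subseteq U$ and $T'=\{i\in T:x_i>u_i\}$,
$$
x'(T)=x(T')-u(T')\le L_{t-1}(T')\le L_{t-1}(T).
$$
Thus $x'\in P_{t-1}$. Since $x'\le x$ and $x'(U)\ge x(U)-\kappa w_t(N)$, (9) follows.

*Step 2: eligible users.* Fix a level $e$. For each $q=1,\dots,K$, consider the first time $t$ at which $\Delta_t(e)\le ne/R^q$. At that time, take a maximizer $x$ in the definition of $\Delta_t(e)$ and record the set $G=\{i:x_i\ge e\}$. It satisfies $e\mathbf 1_G\in P_t$ and $e|U\setminus G|\le ne/R^q$.

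Let $\Gamma_t(e)$ be the union of the sets recorded up to time $t$. Then
$$
e|\Gamma_t(e)\cap T|\le KL_t(T),\qquad\Gamma_t(e)\cap T=\emptyset\ \text{ if }e>L_t(T).\tag{10}
$$
Moreover,
$$
e|U\setminus\Gamma_t(e)|\le R\,\Delta_t(e).\tag{11}
$$
To see this, let $q$ be the largest index recorded so far, with $q=0$ if there is none. The left-hand side is at most $ne/R^q$. If $q=K$, it is less than $e$ and hence zero. Otherwise $\Delta_t(e)>ne/R^{q+1}$.

*Step 3: credits.* The quantity $\alpha_t(e)=(ne-R\Delta_t(e))_+$ starts at zero and is nondecreasing in $t$. By (11), it is at most $e|\Gamma_t(e)|$. Starting from $g_e^0=0$, we can therefore choose in each period a vector $g_e^t\in\mathbb R^U$ with
$$
g_e^{t-1}\le g_e^t\le e\mathbf 1_{\Gamma_t(e)},\qquad g_e^t(U)=\alpha_t(e).
$$
These vectors have three properties.

- (i) The total $g_e^t(U)$ never exceeds $ne$. By (9), it grows by at most $\kappa Rw_t(N)$ in period $t$.
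- (ii) If $2e\le\varepsilon^*(v_t)$, then $g_e^t=e\mathbf 1$.
- (iii) $\sum_eg_e^t(T)\le(K\ell+\tfrac12)L_t(T)$. This follows from (10), together with (8) for $s=L_t(T)$ when $L_t(T)>0$.

*Step 4: payments.* Let $\lambda=1/\max\{2K\ell+1,\ \kappa R\ell\}$. Regard $\lambda g_e^t$ as the cumulative amounts due to the users at level $e$. In period $t$, use the reward to pay outstanding amounts, lowest levels first, and give any remainder to the aggregator. This is well defined: the amounts due at levels at most $e$ sum to at most $2\lambda ne$, and nothing is due at levels above $v_t(N)$.

By (iii) and (2), every nonempty $T\subseteq U$ satisfies
$$
x^t(T)\le L_t(T)/2\le L_t(T)-\varepsilon^*(v_t).\tag{12}
$$

Fix a level $e$. Let $B_t$ be the total outstanding at levels at most $e$ after period $t$, and let $I_t$ be the amount newly due at those levels. The priority order gives
$$
B_t=(B_{t-1}+I_t-w_t(N))_+.
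$$
By (8) and (i), the levels in $(e/(4n),e]$ contribute at most $\lambda\ell\kappa Rw_t(N)\le w_t(N)$ to $I_t$. The lower levels contribute at most $\lambda e/2$ over the entire history. Hence $B_t\le\lambda e/2$ for all $t$.

If $\varepsilon^*(v_t)>0$, choose the level $e$ with $\varepsilon^*(v_t)/4<e\le\varepsilon^*(v_t)/2$. By (ii), each user is due $\lambda e$ at this level, so it has received at least $\lambda e/2\ge\lambda\varepsilon^*(v_t)/8$. Together with (12), this shows that the rule guarantees $\lambda/8$. Finally, $K=O(\log n/\log\log n)$, so
$$
\frac1\lambda=O\Big(\frac{\log^2n}{\log\log n}+\kappa\log^{3/2}n\Big).\qquad∎
$$

This rule solves linear programs with exponentially many constraints. We do not claim that it runs in polynomial time.

## 5. Settlement for general games and games with admission fees

Admission fees are charged once. In a *history with fees*, therefore, $w_1$ is a balanced ESG that may have fees, and the later games have none. Payments are net of fees. All accumulated games are balanced, so (2) still applies.

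**Theorem 3.**

*a) Some settlement rule guarantees $2/n$ on all histories, with or without fees.*

*b) Without fees, no rule guarantees more than $2/(n-1)$ on histories of two chain games with an unrestricted number of time steps.*

*c) With fees and $n\ge7$, no rule guarantees more than $4/(n-2)$ on histories of two simple games.*

*Proof.* a) Put $\varepsilon^*(v_0)=0$. By (2),
$$
0\le\varepsilon^*(v_t)-\varepsilon^*(v_{t-1})\le w_t(N)/2.
$$
Hence the cumulative payments $x_i^t=2\varepsilon^*(v_t)/n$ to the users define a settlement rule. By (2), they satisfy (1) with $\varepsilon=2\varepsilon^*(v_t)/n$.

b) In the first period, there are $n-1$ producers of capacity $n$ and one consumer of capacity $(n-2)n$. A single producer causes no loss, so the producers are paid nothing. Every other nonempty set of users causes a loss of at least $n$.

The second period is a chain game in which the former producers form $n-1$ singleton classes of capacity 1. Now $L_{v_2}(T)\ge|T|$ for all $T$, so $\varepsilon^*(v_2)\ge1/2$. The second reward is 1, which forces $(n-1)\rho/2\le1$.

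c) In the first period, there are $n-2$ consumers and a producer $j$, each with capacity 1 and fee $1/2$. A second producer $o$ has capacity $n-3$ and no fee. The reward is $(n-3)/2$, and this is also the loss when fewer than two users remain. For every other $T$, the loss is given by (3) minus the fees of $T$. It equals $k/2$ if $T$ consists of $k$ consumers, and $|k-1|/2$ if $T$ consists of $j$ and $k$ consumers. If $o\in T$, bounding the maximum in (3) by the average gives a loss of at least $(n-3)/2$.

The game is therefore balanced. Since $L_{w_1}(\{i,j\})=0$ for every consumer $i$, the consumers are paid nothing.

Take $w_2=\beta(\{j\},1)$. Every nonempty $T$ now has loss at least $|T|/2$, or at least $(n-3)/2\ge(n+1)/4$. Hence $\varepsilon^*(v_2)\ge1/4$. The second reward is 1, which forces $(n-2)\rho/4\le1$. ∎

## 6. Advance payments

We return to games without fees. To reach the least core exactly, a community may withhold part of its reward until a closing settlement.

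An *advance rule* assigns to each history cumulative payments $0\le\xi^1\le\dots\le\xi^t$ in $\mathbb R^N$, such that some least core allocation $x$ of $v_t$ satisfies $x\ge\xi^t$. The accounts can then be closed at any time without refunds. The rule has *rate* $\theta$ if $\xi^t(N)\ge\theta\,v_t(N)$ always holds.

**Theorem 4.**

*a) For every $n$, there is an advance rule of rate $1/2$ on $\mathcal C_1$.*

*b) For every $\theta>1/2$, there is an $n$ for which no advance rule has rate $\theta$ on simple games.*

*c) For every $\theta>0$, there is an $n$ for which no advance rule has rate $\theta$ on chain games with at most two time steps.*

*Proof.* a) In period $t$, pay $M^{w_t}(i)/4$ to each user $i$ and $w_t(N)-\frac12\sum_{i\in U}M^{w_t}(i)$ to the aggregator. By Lemma 2, these payments are nonnegative and sum to at least $w_t(N)/2$.

For $v=v_t$, put $x_i=\max\{M^v(i)/4,\ \varepsilon^*(v)\}$ and $x_a=v(N)-x(U)$. By (2), $x_i\le M^v(i)/2$, so $x\ge\xi^t$. It remains to check the second part of (1). If all members of $T$ receive $\varepsilon^*(v)$, it follows from (2). Otherwise some $j\in T$ has $x_j=M^v(j)/4\le M^v(j)/2-\varepsilon^*(v)$, and Lemma 2 gives
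$$
x(T)\le\tfrac12\sum_{i\in T}M^v(i)-\varepsilon^*(v)\le L_v(T)-\varepsilon^*(v).
$$

b) and c) Use $r=2$ and $h=2$ for b). Use $r=3$ and an arbitrary positive integer $h$ for c).

*The history.* For $l=1,\dots,g$, take a set $G_l$ of $R$ *regular* users and a set $H_l$ of $h$ *small* users. Add $r$ further users $o_1,\dots,o_r$, with $o=o_1$. Consider the following random chain game with $r$ classes.

- Each $G_l$ is placed as a whole in an independent, uniformly random class. Regular users have capacity 1.
- Each member of $H_l$ is placed independently and uniformly in one of the $r-1$ classes not containing $G_l$. Small users have capacity $(r-1)/h$.
- User $o_j$ is placed in class $j$. These users get the least capacities, all at least 2, that make the game even.

Play each of the finitely many outcomes once, with its capacities multiplied by its probability. By (3), the sum $w$ of these periods satisfies
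$$
L_w(T)=\mathbb E\max_jp(T\cap U_j).
$$
Next, for each pair of small users from different sets $H_l$, play a simple game in which they are the only producers and $o$ is the only consumer, all three with capacity $gh+1$. This game causes a loss of $gh+1$ if $T$ contains the pair, and no loss if $T$ contains neither the pair nor $o$. Let $v$ be the accumulated game and $\xi$ the advances paid so far.

*The least core of $v$.* If $T$ contains $k\ge1$ users that are not small, then
$$
L_w(T)\ge\max\{1,\ (k+1)/r\}.\tag{13}
$$
The bound 1 is clear. If $T$ contains some $o_j$, its total capacity is at least $k+1$, and we bound the maximum by the average. Otherwise, consider the class of one fixed regular member of $T$. Every other regular member lies in that class with probability at least $1/r$, so $L_w(T)\ge1+(k-1)/r\ge(k+1)/r$.

We claim that $\varepsilon^*(v)\ge1/(h+r)$, and check (2) in three cases.

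- If $T$ meets two different sets $H_l$ and has $k\ge0$ members that are not small, then $L_v(T)\ge gh+1+k/r\ge(|T|+1)/r$.
- If $T$ meets at most one $H_l$ and has $k\ge1$ members that are not small, then $|T|+1\le h+k+1\le(h+r)L_w(T)$ by (13).
- Let $\emptyset\ne T\subseteq H_l$. For $r=h=2$, we have $L_w(T)=|T|/2\ge(|T|+1)/4$. For $r=3$, the class of one fixed member gives $L_w(T)\ge\frac2h\big(1+\frac{|T|-1}2\big)=(|T|+1)/h$.

Now let $i\in G_l$. For $r=2$, we have $L_v(H_l\cup\{i\})=1$. For $r=3$, with $X$ binomial of parameters $h$ and $1/2$,
$$
L_v(H_l\cup\{i\})=1+\frac{\mathbb E|2X-h|}h\le1+h^{-1/2}.
$$
By (1), every least core allocation satisfies $x_i\le L_v(H_l\cup\{i\})-(h+1)/(h+r)$. Thus $\xi_i\le\eta$ for all regular users, where
$$
\eta=\frac14\quad(r=2),\qquad\eta=\frac1{\sqrt h}+\frac2{h+3}\quad(r=3).
$$

*The other advances.* Keep $h$ fixed, and let first $R\to\infty$ and then $g\to\infty$. The games played for pairs of small users have a total reward independent of $R$. By the law of large numbers, both $w(N)$ and $v(N)$ equal $(1+o(1))gR/r$.

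By (3), the marginal contributions of the users in $w$ sum to $rw(N)$, and the regular users account for $gR$ of this sum. No user receives more than its marginal contribution in the least core. Hence the advances to all other users sum to $o(gR)$.

For the aggregator, consider the continuation that boosts all small users by 1. Its reward is $gh$. By (13), every nonempty $T$ then has loss at least $(|T|+1)/r$, so the least core value becomes at least $1/r$. Every least core allocation then gives the aggregator at most
$$
v(N)+gh-gR/r=o(gR).
$$
Since advances are irrevocable, $\xi_a=o(gR)$.

Altogether, $\xi(N)\le(r\eta+o(1))\,v(N)$. For $r=2$ we have $r\eta=1/2$. For $r=3$, $r\eta$ tends to zero as $h\to\infty$. ∎

## 7. Conclusions

The least core of an energy community cannot always be maintained by irrevocable periodic payments. For one-step periods with concave data and no fees, the cost is known exactly. Paying each user $3/8$ of its marginal contribution secures three quarters of the optimal margin, and withholding half of the reward secures all of it. Neither figure can be improved for all community sizes. Storage lowers both figures, and admission fees rule out any constant guarantee for settlement rules. Without fees, bounded exposure restores a polylogarithmic guarantee for periods of any length.

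The impossibility results are worst-case statements and rely on large communities with users of very different sizes. We leave open the full trade-off between the withheld share and the margin, and whether the guarantee of Theorem 2 can be attained efficiently.
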